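# Counterfactual Pairs Identify Causal Variables That Are Never Intervened On Separately

Claude

*Autonomous unpublished manuscript*

## Abstract

Observing a system before and after an unknown intervention is a standard source of weak supervision for causal representation learning. Existing guarantees of full recovery from such pairs require that, for any two latent variables, some intervention targets one but not the other. This forces at least $\log_2 n$ interventions for $n$ variables. We show that the causal graph can do much of this separating. For every directed acyclic graph and every family of target sets, we give a necessary and sufficient graphical condition for all nonparametric models with that graph to be identifiable, provided that ancestral effects are nonzero on a dense set. Two variables may always be targeted together, as long as another intervention hits a directed path between them. As a consequence, the optimal number of target sets is $\lceil\log_2(w+1)\rceil$ or one more, where $w$ is the *width* of the graph. Two target sets identify a chain or a complete graph of any size. The learner knows neither the graph nor the targets, and sees no environment labels. For families that do separate all variables, we prove identifiability without any faithfulness assumption.

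## 1 Introduction

Causal representation learning aims to recover latent variables, and the causal relations among them, from nonlinear observations [13]. Independent observations do not suffice for this, even when the latents are independent [6]. One remedy is to use *counterfactual pairs*: two observations of the same system, taken before and after an intervention, with all untargeted mechanisms keeping their noise values [1, 10, 15].

Interventions often affect several variables at once, and only a few kinds may be available. This raises a basic question. *Given a latent causal graph, which families of intervention targets identify the model, and how small can such a family be?* We answer the first part exactly and the second to within one intervention.

**Related work.** Von Kügelgen et al. [15] show that a block of latents left invariant across a pair is identifiable. Brehmer et al. [1] identify the whole model when every variable is targeted on its own. Li et al. [8] allow arbitrary target sets and obtain an abstraction of the model, in which variables are grouped according to the non-descendants of the targets.

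The closest result is due to Cao et al. [2]. They identify the whole model when the variables have distinct, nonempty patterns of being targeted, environments are labelled, and a condition called terminal-response faithfulness holds. They also show that $\lceil\log_2(n+1)\rceil$ environments are optimal in the worst case over graphs. Counts logarithmic in $n$ likewise arise for observed variables [5] and for linear mixing [7]. In time series, jointly targeted latents can be disentangled by constraining the learnt graph to be sparse [9]. We place no such constraint on the learner.

The guarantees of full recovery in [1, 2] do not apply once two variables are always targeted together. With fewer than $\log_2 n$ target sets, this is unavoidable.

**Structure and contributions.** After background (§2) and the problem formulation (§3), we state our results (§4), give examples (§5), and discuss limitations (§6). Complete proofs are in the appendix. Our contributions are:

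- an exact graphical criterion for a family of unknown, unlabelled, multi-node interventions to identify all responsive models (Defn. 3.1) with a given graph (Thms. 4.3 and 4.4);
- the optimal number of target sets for every graph, up to an additive one, which depends on the width and not on $n$ (Thm. 4.5);
- as a special case, the identifiability conclusion of [2] with neither labels nor faithfulness, together with a converse for every graph (Thm. 4.4(b)).

## 2 Preliminaries and background

**Graphs.** Let $G$ be a directed acyclic graph (DAG) on a set $V$ of $n$ nodes. Ancestors and descendants are always strict. For $i\ne j$, the *interval* $[i,j]$ consists of $i$, $j$, and all nodes on directed paths between them. An *antichain* is a set in which no node is an ancestor of another. The *width* of $G$ is the largest size of an antichain. By Dilworth's theorem [4], a DAG of width $w$ can be partitioned into $w$ sets that are each totally ordered by ancestry.

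**Conventions.** Write $\Omega=(0,1)$, and let $\lambda$ be Lebesgue measure on any cube $\Omega^N$. Diffeomorphisms are $C^1$. All latent variables take values in $\Omega$, and all noises are uniform. Real-valued variables, and noises with positive continuous densities, reduce to this case by coordinatewise changes of variable. We write $\partial_i$ for the derivative in the noise coordinate $u_i$.

## 3 Problem formulation

We use the generative process of [1], with multi-node targets as in [2, 8]. A *model* $\theta$ on an observation manifold $\mathcal X$ generates
$$u\sim\lambda,\qquad z_i=f_i(z_{\mathrm{pa}(i)},u_i)\quad(i\in V),\qquad x=g(z).$$
Here $g:\Omega^V\to\mathcal X$ is a diffeomorphism. Each $f_i$ is $C^1$ and, for fixed parent values, is an increasing diffeomorphism of $\Omega$. The DAG $G$ records the actual arguments: $\partial f_i/\partial z_k\not\equiv0$ for $k\in\mathrm{pa}(i)$. Solving the equations gives a diffeomorphism $z=Z(u)$.

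The model also contains a *design* $\mathcal I$, which is a family of distinct subsets of $V$, with probabilities $\pi_I>0$. The second observation is generated by
$$I\sim\pi,\qquad \tilde z_i\sim Q_{I,i}\quad(i\in I),\qquad \tilde z_i=f_i(\tilde z_{\mathrm{pa}(i)},u_i)\quad(i\notin I),\qquad \tilde x=g(\tilde z).$$
The set $I$ is independent of $u$. Given $I$, the replacement values are independent of each other and of $u$. Each replacement law has a positive continuous density and may depend on $I$. We also write $Q_{I,i}$ for its cumulative distribution function (CDF). Only the law of $(x,\tilde x)$ is observed.

The *signature* of a node is $c(i)=\{I\in\mathcal I:i\in I\}$. Distinct nodes with the same signature are *twins*. To tell twins apart, we will use the effects of variables on their descendants.

**Definition 3.1 (Responsiveness).** A model is *responsive* if $\partial_iZ_l\neq0$ on a dense subset of $\Omega^V$ whenever $i$ is an ancestor of $l$.

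This is implied by the structural faithfulness assumption of [11]. It holds if all edge derivatives are positive. For analytic mechanisms, it only excludes total effects that vanish identically.

## 4 Theory: a graphical criterion for identifiability

**Definition 4.1 (Identifiability).** A model $\theta$ is *identifiable* if every model $\theta'$ on $\mathcal X$ with the same law of $(x,\tilde x)$ is a relabelling of it. This means that there are a bijection $\sigma:V\to V'$ and diffeomorphisms $\phi_i$ of $\Omega$ such that, as functions on $\mathcal X$,
$$z'_{\sigma(i)}=\phi_i(z_i),\qquad u'_{\sigma(i)}=u_i\ \text{ or }\ u'_{\sigma(i)}=1-u_i,$$
and that these maps carry the graph, mechanisms, design, probabilities and replacement laws of $\theta$ to those of $\theta'$.

The competitor $\theta'$ may have any graph and any design, and need not be responsive.

**Definition 4.2 (Resolving design).** A design $\mathcal I$ *resolves* $G$ if:

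- **(R1)** any node that is never targeted is an ancestor of all other nodes;
- **(R2)** for all $i\ne j$, some $I\in\mathcal I$ meets $[i,j]$ but does not contain both $i$ and $j$.

Condition (R2) is automatic unless $i$ and $j$ are twins. For twins, it asks for an intervention that leaves both alone and targets a node between them.

### 4.1 Identifying the model

**Theorem 4.3 (Sufficiency).** *Let $\theta$ be a model whose design resolves its graph. If $\theta$ is responsive, or if it has no twins, then $\theta$ is identifiable.*

**Proof sketch.** Any competitor is related to $\theta$ by a volume-preserving map $h$ of the noise cube that respects which coordinates each intervention leaves invariant. This still allows $h$ to mix twins, in a way that may depend on nodes with smaller signatures. We vary the competitor's last noise coordinate. This induces maps between lower-dimensional slices of the *true* model, and an induction shows that these maps are the identity. Condition (R2) then forces the variation to follow a single true coordinate. Finally, we show that this coordinate belongs to a sink, identify the sink, and remove it from both models.

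**Intuition.** Consider $1\to2\to3$ with targets $\{1,3\}$ and $\{2\}$. Invariance reveals $(u_1,u_3)$ only as a block. But when node 2 is targeted, the noise value that would explain its new state has a law that depends on $u_1$ and not on $u_3$. This singles out a direction within the block.

**Discussion.** Without twins, the theorem needs no faithfulness assumption, so effects along different paths may cancel exactly. It also holds when environments are labelled, in which case target sets may repeat (Remark A.5). It therefore contains the identifiability conclusion of [2, Thm. 4.3].

### 4.2 Exactness of the criterion

**Theorem 4.4 (Characterisation).** *Fix a DAG $G$ and a design $\mathcal I$, and consider the models with this graph and design.*

*(a) All responsive models are identifiable if and only if $\mathcal I$ resolves $G$.*

*(b) All models are identifiable if and only if (R1) holds and there are no twins.*

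**Proof sketch.** If (R1) fails, an untargeted variable can be mixed with a non-descendant. If (R2) fails, we construct responsive mechanisms whose interventional densities are unaffected by a local rotation of two noise coordinates. For (b), we also make the relevant effects vanish on the region being rotated.

**Discussion.** In the counterexamples for (b), no ancestral effect vanishes identically. Thus "nonzero on a dense set" in Defn. 3.1 cannot be weakened to "nonzero somewhere".

### 4.3 The number of interventions

Let $K(G)$ be the least number of nonempty target sets in a design under which every responsive model with graph $G$ is identifiable.

**Theorem 4.5 (Width determines the number of interventions).** *If $G$ has $n\ge2$ nodes and width $w$, then*
$$\lceil\log_2(w+1)\rceil\ \le\ K(G)\ \le\ \lceil\log_2(w+1)\rceil+1 .$$
*Both values occur for every $w\ge2$. If $w=1$ and $n\ge3$, then $K(G)=2$.*

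**Proof sketch.** Nodes of an antichain need distinct signatures. Conversely, partition the graph by Dilworth's theorem, and alternate a signature with its complement along each part.

**Discussion.** The worst-case count $\lceil\log_2(n+1)\rceil$ of [2] is the value for the edgeless graph. Building the design in the upper bound requires a partition into sets ordered by ancestry. Recovering the model from the resulting data requires no such knowledge.

## 5 Examples

**Chains and complete graphs.** Suppose $G$ contains the path $1\to2\to\dots\to n$, with any further forward edges. Target the odd nodes in one intervention and the even nodes in the other. The abstraction of [8, Thm. 3.1] has the two blocks $\{1\}$ and $\{2,\dots,n\}$, and [1, 2] do not apply for $n\geq3$. For a responsive model, Thm. 4.3 recovers all $n$ variables, all edges and all mechanisms.

**Trajectories.** Suppose $d$ quantities evolve over $T$ steps, each influencing its own next value, and the whole trajectory is observed through one nonlinear mixing. Then $n=dT$ and $w\le d$. A single design with $\lceil\log_2(d+1)\rceil+1$ target sets identifies every responsive model of this form, whatever the other edges are.

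**Nested targets.** On $1\to2\to3$, the designs $\{\{1,3\},\{2\}\}$ and $\{\{1,3\},\{1,2,3\}\}$ have the same twins. Only the first resolves the graph. The partition of the nodes by signature therefore does not determine identifiability.

## 6 Discussion

**All mechanisms vs typical mechanisms.** Thm. 4.4 characterises guarantees that hold for every responsive choice of mechanisms. When (R2) fails, particular models may still be identifiable, and we do not characterise them. The lower bound of Thm. 4.5 does hold for every model with additive Gaussian noise and standard Gaussian replacements (Remark C.1).

**Theory vs practice.** The results concern population distributions. They assume scalar latents, invertible mixing, perfect interventions with full support, and exactly preserved noise. We give no sample complexity bound, and a design with fewer target sets may need more samples.

**Conclusion.** With counterfactual pairs, two variables can be distinguished by intervening on one of them or by intervening between them. These are the only possibilities that work for all responsive mechanisms. The second makes the number of interventions depend on the width of the causal graph rather than its size.

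# Appendix

**Overview.** Appendices A, B and C prove Thms. 4.3, 4.4 and 4.5, respectively.

Several ingredients come from earlier work:

- Noise coordinates, and the matching of mixture components by their supports, follow [1, 10].
- The principle that an invariant coordinate cannot depend on changing ones is from [15].
- Conditional CDFs are used as in the Darmois–Rosenblatt construction [3, 12].
- The factorisation (1), triangularity with respect to signatures, and the removal of sinks by comparing conditional CDFs appear in [2] for distinct signatures.
- Rotations by a radius-dependent angle are a classical source of non-identifiability [6].

The main new step is Prop. A.4, which handles twins. Step 2 of §A.4 is what allows cancelling paths, which the faithfulness condition of [2] excludes (see [14]).

## A Proof of Theorem 4.3

### A.1 Passing to noise coordinates

Put $\tilde u=Z^{-1}(\tilde z)$, and define
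$$F_{I,i}=Q_{I,i}\circ Z_i,\qquad q_I=\prod_{i\in I}\partial_iF_{I,i}.\tag{1}$$
Given $I$, we have $\tilde u_i=u_i$ for $i\notin I$. With these coordinates fixed, $(F_{I,i})_{i\in I}$ is a triangular diffeomorphism of $\Omega^I$. It sends $\tilde u_I$ to a uniform vector independent of $u$. Hence $\tilde u_I$ has conditional density $q_I(\cdot,u_{V\setminus I})$ given $u$.

The law $\mu_I$ of $(u,\tilde u)$ given $I$ therefore has the positive density $q_I(\tilde u)$, with respect to $du\,d\tilde u_I$, on
$$M_I=\{(u,\tilde u):u_{V\setminus I}=\tilde u_{V\setminus I}\}.$$
Its marginals are $\lambda$ and $q_I\lambda$.

Let $\theta'$ have the same observed law as $\theta$, and set $h=Z'^{-1}\circ g'^{-1}\circ g\circ Z$. This is a diffeomorphism, so $|V'|=n$.

**Lemma A.1.** *There is a bijection $I\mapsto I'$ between the designs with $\pi_I=\pi'_{I'}$ and $(h\times h)_*\mu_I=\mu'_{I'}$. Moreover:*

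- **(H1)** *$h$ preserves $\lambda$;*
- **(H2)** *two points agree outside $I$ if and only if their images under $h$ agree outside $I'$;*
- **(H3)** *$q'_{I'}\circ h=q_I$.*

*Proof.* The map $H=h\times h$ sends $\mu=\sum_I\pi_I\mu_I$ to $\mu'=\sum_J\pi'_J\mu'_J$. Fix $I$. Then $P=H(M_I)$ is a connected, relatively closed $C^1$ submanifold of dimension $n+|I|$. The measure $\nu=H_*\mu_I$ is equivalent to its volume measure, and $\pi_I\nu\le\mu'$.

If $|J|>|I|$, then $\mu'_J(P)=0$. So $P\setminus\bigcup_{|J|\le|I|}M'_J$ is null for $\mu'$, and hence for $\nu$. If $|J|<|I|$, then $\nu(M'_J)=0$. Thus $P\setminus\bigcup_{|J|=|I|}M'_J$ is $\nu$-null. It is open in $P$, so it is empty.

For $|J|=|I|$, let $O_J$ be the interior of $P\cap M'_J$ in $P$. These finitely many closed sets cover $P$, so $\bigcup_JO_J$ is dense. On $O_J$, the tangent space of $P$ is the linear space parallel to $M'_J$, and different $J$ give different spaces. The tangent space is continuous and takes finitely many values on a dense set, so it is constant on the connected manifold $P$. Hence exactly one $O_J$ is nonempty, and $P\subseteq M'_J$. Being open and closed in the connected set $M'_J$, the manifold $P$ equals $M'_J$. Set $I'=J$.

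By symmetry, $I\mapsto I'$ is a bijection. It preserves inclusion in both directions, since $I\subseteq J$ if and only if $M_I\subseteq M_J$. The restriction of $\mu$ to $M_I\setminus\bigcup_{J\not\supseteq I}M_J$ is $\pi_I\mu_I$: the removed sets meet $M_I$ in lower dimension, and $\mu_J(M_I)=0$ for $J\supsetneq I$. The same holds for $\mu'$, so $\pi_IH_*\mu_I=\pi'_{I'}\mu'_{I'}$. Total masses give $\pi_I=\pi'_{I'}$.

Now (H2) restates $H(M_I)=M'_{I'}$. The two marginals give (H1) and, by continuity, (H3). ∎

### A.2 Triangular systems

The induction will fix some coordinates and keep only some of the densities. We therefore work with a more general object.

**Definition A.2.** A *system* consists of:

- a finite totally ordered set $N$;
- subsets $I_e\subseteq N$, indexed by a finite set $E$;
- a subset $W\subseteq E$;
- for $e\in W$ and $i\in I_e$, a $C^1$ function $F_{e,i}:\Omega^N\to\Omega$ that depends only on $u_{\le i}$ and is an increasing diffeomorphism in $u_i$.

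Put $q_e=\prod_{i\in I_e}\partial_iF_{e,i}$ for $e\in W$, and $c(i)=\{e\in E:i\in I_e\}$.

An *isomorphism* between two systems with the same $E$ and $W$ is a diffeomorphism that satisfies (H1), satisfies (H2) for all $e\in E$, and satisfies (H3) for all $e\in W$.

A system is *witnessed* if the following holds whenever a node $i$ has a later twin, the first of which we call $i^+$. There are $e\in W\setminus c(i)$ and $l\in I_e$ such that $i<l<i^+$ and $\partial_iF_{e,l}\ne0$ on a dense set. We call $(e,l)$ a *witness* for $i$.

A model with a topological order gives a system with $W=E=\mathcal I$. Under the hypotheses of Thm. 4.3, this system is witnessed. Without twins there is nothing to check. Otherwise (R2) provides $e$ and a node $l$ on a directed path from $i$ to $i^+$, and responsiveness gives the condition on the derivative.

**Lemma A.3.**

*(i) For $e\in W$ and fixed coordinates outside $I_e$, the function $u_{I_e}\mapsto q_e(u)$ determines the functions $u_{I_e}\mapsto F_{e,i}(u)$, $i\in I_e$.*

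*(ii) If $h$ is an isomorphism and $h_{k'}$ depends on $u_i$, then $c(i)\subseteq c'(k')$.*

*(iii) Let $h:\Omega^N\to\Omega^{N'}$ be a $\lambda$-preserving diffeomorphism. Suppose $h_{L'}$ depends only on $u_L$, and $(h^{-1})_L$ only on $u'_{L'}$. Then $|L|=|L'|$ and, writing $a=u_L$ and $y=u_{N\setminus L}$,*
$$h(a,y)=(\alpha(a),\beta_a(y)),$$
*where $\alpha$ and every $\beta_a$ are $\lambda$-preserving diffeomorphisms.*

*(iv) Call $j$ terminal if no $F_{e,i}$ with $i\neq j$ depends on $u_j$. Let $j,j'$ be terminal nodes of two systems, with the same signature. Suppose an isomorphism has the form*
$$h_{-j'}(u)=\bar h(u_{-j}),\qquad h_{j'}(u)=\tau(u_j),\qquad \tau\in\{t\mapsto t,\ t\mapsto1-t\}.\tag{2}$$
*Then $\bar h$ is an isomorphism of the systems obtained by deleting $j$ and $j'$.*

*Proof.* (i) Each factor $\partial_kF_{e,k}$ integrates to one over $u_k$, and earlier factors do not involve $u_k$. Integrate out the coordinates of $I_e$ after $i$, in reverse order. This shows that, under $q_e$, the function $F_{e,i}$ is the conditional CDF of $u_i$ given the earlier coordinates of $I_e$.

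(ii) If $i\in I_e$ and $k'\notin I'_e$, then by (H2), changing $u_i$ does not change $h_{k'}$.

(iii) The maps $h_{L'}$ and $(h^{-1})_L$ are mutually inverse, so $\alpha$ is a diffeomorphism. The inverse of $\beta_a$ is $(h^{-1})_{N\setminus L}(\alpha(a),\cdot)$. Taking marginals shows that $\alpha$ preserves $\lambda$. Thus $|\det Dh|=|\det D\alpha|=1$ everywhere, and so $|\det D\beta_a|=1$.

(iv) For (H1), take marginals. For (H2), use two points with the same $j$-th coordinate. For (H3), note that the reduced density is $\int_0^1q_e\,du_j$, whether or not $j\in I_e$, and likewise for $j'$. ∎

### A.3 Separating twins

**Proposition A.4.** *Let $h:\mathcal S\to\mathcal S'$ be an isomorphism, with $\mathcal S$ witnessed.*

*(a) Let $j'$ be the last node of $\mathcal S'$, and let $c$ be its signature. Then $\mathcal S$ has a node of signature $c$. If $j$ is the last such node, $h$ has the form (2).*

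*(b) If the systems have the same ordered node set and the same sets $I_e$, then each $h_i$ equals $u_i$ or $1-u_i$.*

*Proof.* We prove both parts by induction on $|N|$. There is nothing to prove for $N=\emptyset$. Assume (b) for all smaller systems. Steps 1–4 prove (a), and Step 5 proves (b).

**Step 1: maps between slices.** Let $L=\{i:c(i)\subseteq c\}$ and $R=N\setminus L$, and define $L'$ in the same way. By Lemma A.3(ii) for $h$ and $h^{-1}$, part (iii) applies, so $h(a,y)=(\alpha(a),\beta_a(y))$ with $a\in\Omega^L$ and $y\in\Omega^R$. It also applies to the nodes with signature strictly contained in $c$. Subtracting cardinalities shows that both systems have equally many nodes of signature $c$. So $j$ exists, and $|R|<|N|$.

For $a\in\Omega^L$ and $t\in\Omega$, define $a_t$ by requiring that $\alpha(a_t)$ is $\alpha(a)$ with its $j'$-th coordinate replaced by $t$. Set
$$T_t=\beta_{a_t}^{-1}\circ\beta_a .$$
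Then $h(a_t,T_ty)$ and $h(a,y)$ differ only in coordinate $j'$. At $t_0=\alpha(a)_{j'}$, we have $a_{t_0}=a$ and $T_{t_0}=\mathrm{id}$.

For $e\in W\setminus c$, the density $q'_e$ does not depend on $u'_{j'}$, because $j'$ is last and lies outside $I'_e$. Therefore
$$q_e(a_t,T_ty)=q_e(a,y)\qquad(e\in W\setminus c).\tag{3}$$
Let $R_0=\{k\in R:c\not\subseteq c(k)\}$. Lemma A.3(ii) for $h^{-1}$ gives
$$(T_ty)_k=y_k\qquad(k\in R_0).\tag{4}$$

**Step 2: these maps are isomorphisms.** Define a system $\mathcal S_a$ on $R$, with the inherited order, as follows. Its subsets are $I_e\cap R$ for $e\in E$, together with $R\setminus\{k\}$ for each $k\in R_0$. Its functions are $F_{e,i}(a,\cdot)$ for $e\in W\setminus c$ and $i\in I_e$. If $e\notin c$, then $I_e\subseteq R$, so its densities are exactly $q_e(a,\cdot)$.

We check that $T_t$ is an isomorphism from $\mathcal S_a$ to $\mathcal S_{a_t}$. It preserves $\lambda$ because both $\beta$ maps do. Equation (3) is (H3), and (4) gives (H2) for the added subsets. For $e\in E$, (H2) for $h$ says that $y,\hat y$ agree outside $I_e$ exactly when $\beta_a(y),\beta_a(\hat y)$ agree outside $I'_e$. The same holds for $a_t$, and combining the two statements gives (H2) for $T_t$.

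**Step 3: these maps are the identity.** In $\mathcal S_a$, a node $k\in R_0$ has no twin, since it is the only node outside $R\setminus\{k\}$. A node $i\in R\setminus R_0$ has $c(i)\supsetneq c$ and has the same twins as in $\mathcal S$. If $(e,l)$ is a witness for $i$ in $\mathcal S$, then $e\notin c(i)$. Hence $e\in W\setminus c$ and $l\in R$, so $F_{e,l}(a,\cdot)$ belongs to $\mathcal S_a$.

Fix a witness for each node that needs one, and let $O\subseteq\Omega^L\times\Omega^R$ be the open dense set on which all their derivatives are nonzero. For each nonempty open rational box $D\subseteq\Omega^R$, the projection of $O\cap(\Omega^L\times D)$ to $\Omega^L$ is open and dense. By Baire's theorem, a dense set of points $a$ lies in all these projections. For such $a$, the section of $O$ at $a$ is dense, so $\mathcal S_a$ is witnessed.

The systems $\mathcal S_a$ and $\mathcal S_{a_t}$ have the same ordered nodes and subsets. For such $a$, the induction hypothesis (b) thus shows that each $T_t$ fixes or reflects every coordinate. Since $T_t(\frac14,\dots,\frac14)$ is continuous in $t$ and $T_{t_0}=\mathrm{id}$, no reflection occurs. By continuity in $a$, we get $T_t=\mathrm{id}$ for all $a$ and $t$.

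**Step 4: only one coordinate moves.** By Step 3,
$$\frac{\partial h^{-1}}{\partial u'_{j'}}\big(h(a,y)\big)=(v(a),0),\qquad v(a)=\frac{da_t}{dt}\Big|_{t=t_0}.$$
The vector $v(a)$ is nonzero and continuous in $a$. By Lemma A.3(ii), $v_k\equiv0$ for $k\in L$ unless $c(k)=c$.

For $e\in W\setminus c$, equation (3) now reads $q_e(a_t,y)=q_e(a,y)$ for all $y$. Since $I_e\subseteq R$, Lemma A.3(i) gives $F_{e,l}(a_t,y)=F_{e,l}(a,y)$ for all $l\in I_e$. Differentiating at $t_0$,
$$\sum_{k:\,c(k)=c}v_k(a)\,\partial_kF_{e,l}(a,y)=0.\tag{5}$$

Go through the nodes of signature $c$ in increasing order. Suppose $i\ne j$ and $v_k\equiv0$ for all earlier $k$. Apply (5) with a witness $(e,l)$ for $i$. The terms with $k\ge i^+$ vanish because $l<i^+$. So $v_i\,\partial_iF_{e,l}\equiv0$, and density and continuity give $v_i\equiv0$.

Only $v_j$ remains. Hence $Dh^{-1}$ maps the $j'$-th coordinate axis onto the $j$-th at every point, and $Dh$ does the reverse. So $(h^{-1})_{-j}$ does not depend on $u'_{j'}$, and $h_{-j'}$ does not depend on $u_j$. By Lemma A.3(iii), each map $u_j\mapsto h_{j'}(u)$ is a $\lambda$-preserving diffeomorphism of $\Omega$, so it is $u_j$ or $1-u_j$. By continuity, the choice does not depend on $u_{-j}$. This proves (a).

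**Step 5: equal orders.** Under the hypothesis of (b), $j=j'$ is the last node of both systems, and so is terminal in both. Delete it using Lemma A.3(iv). The first system remains witnessed, because a witness node is never last and no remaining function involves $u_j$. Apply the induction hypothesis to $\bar h$. ∎

### A.4 Recovering the causal variables

Index both designs by one set $E$ using Lemma A.1, and choose topological orders. Then $h$ is an isomorphism of the associated systems, with $W=E$.

We show by induction on $n$ that any such isomorphism matches the noises and causal variables as in Defn. 4.1, by a bijection that preserves signatures. In this induction, the sets $I_e$ are allowed to repeat.

**Step 1: a candidate sink.** Take $j'$, $c$, $j$ and $\tau$ from Prop. A.4(a). If $n=1$, the claim follows at once, so let $n\ge2$.

For $e\notin c$, the density $q_e=q'_e\circ h$ does not depend on $u_j$. By Lemma A.3(i),
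$$\partial_jZ_i\equiv0\quad\text{whenever }c(i)\not\subseteq c.\tag{6}$$
For $e\in c$, the density $q'_e$ is $\partial_{j'}F'_{e,j'}$ times a positive factor that does not involve $u'_{j'}$. By (2), the integrals below are therefore finite, and
$$\Phi_e(u):=\frac{\int_0^{u_j}q_e(s,u_{-j})\,ds}{\int_0^1q_e(s,u_{-j})\,ds}=\tau\circ Q'_{e,j'}\circ Z'_{j'}\circ h(u).\tag{7}$$
In particular, the functions $\Phi_e$, $e\in c$, are invertible functions of one another.

**Step 2: $j$ is a sink of $G$.** Suppose not, and let $m$ be its first child. No parent of $m$ is a descendant of $j$, so $\partial_jZ_m=(\partial f_m/\partial z_j)\,\partial_jZ_j$. This is not identically zero, since $(Z_{\mathrm{pa}(m)}(u),u_m)$ ranges over the whole domain of $f_m$.

Let $k$ be the *last* node with $\partial_jZ_k\not\equiv0$. Then $k>j$, and $k$ is a descendant of $j$. We have $c(k)\subseteq c$ by (6). We have $c(k)\ne c$ because $j$ is the last node of signature $c$. We have $c(k)\neq\emptyset$ by (R1). Choose $e\in c(k)$ and $e^*\in c\setminus c(k)$.

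In the quotient defining $\Phi_{e^*}$, the factors of $q_{e^*}$ with index $i>k$ cancel, because they do not involve $u_j$. There is no factor with index $k$. The factors with $i<k$ do not involve $u_k$. So $\Phi_{e^*}$ does not depend on $u_k$, and by (7), neither does $\Phi_e$.

It follows that, for all $s,t\in\Omega$, the ratio
$$\frac{\partial_j\Phi_e(s,u_{-j})}{\partial_j\Phi_e(t,u_{-j})}=\prod_{i\in I_e}\frac{\partial_iF_{e,i}(s,u_{-j})}{\partial_iF_{e,i}(t,u_{-j})}$$
does not depend on $u_k$. Factors with $i>k$ equal one, and factors with $i<k$ do not involve $u_k$. So the factor with $i=k$ does not depend on $u_k$ either. Its numerator and denominator are probability densities in $u_k$, so they are equal. Integrating in $u_k$ shows that $F_{e,k}$, and hence $Z_k$, does not depend on $u_j$. This contradicts the choice of $k$.

**Step 3: removing the sink.** Since $j$ is a sink and $n\ge2$, (R1) gives some $e\in c$. Computing $\Phi_e$ from (1) gives $\Phi_e=Q_{e,j}\circ Z_j$. Comparing with (7), we get $Z'_{j'}\circ h=\phi_j\circ Z_j$ for a diffeomorphism $\phi_j$. Set $\sigma(j)=j'$.

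Both nodes are terminal, so $\bar h$ is an isomorphism for the models with $j$ and $j'$ deleted. Deleting a sink changes neither ancestry, intervals nor signatures among the other nodes, and it leaves their functions $Z_i$ unchanged. The hypotheses of the theorem therefore persist, and the induction hypothesis matches the remaining variables.

**Step 4: graph and mechanisms.** Let $U=Z^{-1}$, so that $U_i(z)=f_i(z_{\mathrm{pa}(i)},\cdot)^{-1}(z_i)$. For $k\ne i$, this function depends on $z_k$ exactly when $k\in\mathrm{pa}(i)$. We have shown that $U'_{\sigma(i)}(z')$ equals $U_i(z)$ or $1-U_i(z)$, where $z'_{\sigma(k)}=\phi_k(z_k)$. Hence $\sigma$ is a graph isomorphism and the mechanisms correspond. The designs correspond because $\sigma$ preserves signatures. Their probabilities and replacement laws correspond by Lemma A.1. ∎

**Remark A.5.** With labelled environments, apply Lemma A.1 to each environment separately. The rest of the proof allows repeated target sets and is unchanged.

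## B Proof of Theorem 4.4

Sufficiency in both parts is Thm. 4.3. We prove necessity.

**Step 1: failure of (R1).** Let $i$ be untargeted, and let $k\neq i$ be a non-descendant of $i$. Some topological order places $k$ before $i$. In any model, replace $z_i$ by $z'_i=z_i^{1+z_k}$ and keep the other variables. Give $z'_i$ the mechanism $f_i(z_{\mathrm{pa}(i)},u_i)^{1+z_k}$. Substitute $z_i=(z'_i)^{1/(1+z_k)}$ in the mechanisms of its children and in $g$.

The result is an acyclic model. Since $i$ is never targeted, it generates the same pairs. But $z_i'$ depends on two of the original variables, so the original model is not identifiable. Step 2 shows that responsive models exist on every graph.

**Step 2: a family of models.** Let $\eta:[0,1]\to[0,1]$ be smooth, zero at the endpoints, positive between them, and equal to one on $[\frac14,\frac34]$. Let $\rho:[0,1]\to[0,1]$ be smooth, nondecreasing and nonconstant. Choose $\delta>0$ with $\delta n\max|\eta'|<1$ and $\delta n\le\frac18$. Define
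$$f_k(z_{\mathrm{pa}(k)},u_k)=u_k+\delta\,\eta(u_k)\sum_{p\in\mathrm{pa}(k)}\rho(z_p).$$
These are valid mechanisms with graph $G$. If $\rho=\mathrm{id}$, all edge derivatives are positive, so the model is responsive. With uniform replacement laws,
$$q_I=\prod_{k\in I}r_k,\qquad r_k=1+\delta\,\eta'(u_k)\sum_{p\in\mathrm{pa}(k)}\rho(Z_p).$$

Given nodes $i\ne j$ and a set $B\supseteq\{i,j\}$, let $b(u)=\sum_{k\in B}(u_k-\frac12)^2$. Let $h$ rotate $(u_i,u_j)$ about $(\frac12,\frac12)$ by the angle $\omega(b(u))$, and fix all other coordinates. Here $\omega$ is smooth, $\omega(0)=1$, and $\omega=0$ on $[\frac1{64},\infty)$.

The map $h$ preserves $b$, so it is a diffeomorphism, and it is not the identity. For fixed other coordinates it rotates concentric circles, so it preserves area in $(u_i,u_j)$. It moves only points of the invariant set $D=\{b\le\frac1{64}\}$. On $D$, we have $u_k\in[\frac38,\frac58]$ and $r_k=1$ for all $k\in B$.

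**Step 3: choosing the parameters.** In each part, we find $\rho$, $B$, and a set $S\supseteq B$ closed under taking ancestors, such that:

1. every $I\in\mathcal I$ contains $\{i,j\}$ or is disjoint from $B$;
2. $r_k\circ h=r_k$ for all $k\in S$.

For (a), let $i,j$ violate (R2). Take $\rho=\mathrm{id}$ and $B=[i,j]$, and let $S$ be $B$ together with its ancestors. Property 1 is the failure of (R2). Property 2 holds for $k\in B$ because $r_k=1$ on $D$. A node $k\in S\setminus B$ has no ancestor in $B$, since $B$ contains every directed path between two of its nodes. So $r_k$ does not involve $u_i$ or $u_j$.

For (b), let $i,j$ be twins. Take $B=\{i,j\}$ and $S=V$, so property 1 holds. Let $\rho$ be constant on $[\frac14,\frac34]$ and have positive derivative elsewhere. On $D$, we have $Z_i,Z_j\in[\frac38,\frac34]$, so $\rho(Z_i)$ and $\rho(Z_j)$ are constant. For $k\notin B$, the functions $Z_k$ and $r_k$ depend on $(u_i,u_j)$ only through these two quantities. This gives property 2. In this model, all ancestral effects are positive at points where every $z_p<\frac14$.

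**Step 4: a second model with the same data.** Regard $h$ as a map of $\Omega^S$. Given $I$, the pair $(u_S,\tilde u_S)$ agrees outside $I$ and has density $\prod_{k\in I\cap S}r_k(\tilde u_S)$ with respect to $du_S\,d\tilde u_{I\cap S}$.

If $I\supseteq\{i,j\}$, then $h\times h$ fixes the shared coordinates and preserves volume in each of the two remaining blocks. If $I\cap B=\emptyset$, it acts only on the shared coordinates, by a volume-preserving map of those coordinates. By property 2, the law of $(u_S,\tilde u_S)$ is invariant in both cases. Hence the law of $(z_S,\tilde z_S)$ given $I$ is invariant under $\Psi\times\Psi$, where $\Psi=Z_S\circ h\circ Z_S^{-1}$.

Extend $\Psi$ by the identity outside $S$. Define $\theta'$ with the same design, probabilities and replacement laws, the same mechanisms on $S$, and
$$f'_k(z',u_k)=f_k\big((\Psi^{-1}z')_{\mathrm{pa}(k)},u_k\big)\quad(k\notin S),\qquad g'=g\circ\Psi^{-1}.$$
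This model is acyclic, because $S$ can be placed first in a topological order. By the invariance above, the $S$-coordinates of $(\Psi^{-1}z',\Psi^{-1}\tilde z')$ have the law of $(z_S,\tilde z_S)$ given $I$. The other coordinates are generated from them by the original rules. So $\theta$ and $\theta'$ have the same observed law.

**Step 5: the two models differ.** Their latents are related by $z'=\Psi(z)$. Suppose $\Psi(z)_{\sigma(k)}=\phi_k(z_k)$ for all $k$. Since $\Psi$ is the identity on a nonempty open set, $\sigma=\mathrm{id}$. Given $k$ and $t\in\Omega$, pick $l\in\{i,j\}\setminus\{k\}$. Choose $z$ with $z_k=t$ and with $z_l$ so small that $U_l(z)<\frac38$. Then $\Psi(z)=z$, so $\phi_k(t)=t$. Thus $\Psi=\mathrm{id}$, which contradicts $h\ne\mathrm{id}$. ∎

## C Proof of Theorem 4.5

By Thm. 4.4(a), $K(G)$ is the least number of nonempty sets in a resolving design.

**Step 1: lower bound.** If $w=1$, then (R1) and $n\ge2$ require at least one target set. Let $w\ge2$, and take an antichain of size $w$. Its nodes have nonempty signatures by (R1). Any two of them satisfy $[i,j]=\{i,j\}$, so their signatures differ by (R2). Hence $2^{K(G)}-1\ge w$.

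**Step 2: upper bound.** Let $K=\lceil\log_2(w+1)\rceil+1$. Partition $V$ into sets $C_1,\dots,C_w$ that are totally ordered by ancestry. Choose distinct nonempty sets $A_1,\dots,A_w\subseteq\{1,\dots,K-1\}$. Label the nodes of $C_r$, in order, alternately by $A_r$ and $\{1,\dots,K\}\setminus A_r$. Let $I_e$ consist of the nodes whose label contains $e$.

All labels are nonempty, so (R1) holds. Twins lie in the same $C_r$, at positions of equal parity. Between them lies a node $l$ with the complementary label. Any $e$ in that label gives a target set that contains $l$ and neither twin, so (R2) holds. Discarding empty or repeated target sets affects neither condition.

**Step 3: both values occur.** Let $w\ge2$. On the edgeless graph with $w$ nodes, any distinct nonempty signatures suffice, which attains the lower value.

Now take two layers of $w$ nodes, with every edge from the first layer to the second. This graph has width $w$, and all $2w$ signatures must be distinct and nonempty. So $2^{K(G)}\ge2w+1$, and by parity $2^{K(G)}\ge2(w+1)$. This attains the upper value.

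Finally, let $n\ge3$ and suppose there is only one nonempty target set. By (R1), it omits at most one node. It therefore contains two nodes, and these violate (R2). So $K(G)\ge2$, with equality when $w=1$. ∎

**Remark C.1 (Additive Gaussian noise).** Consider any model with real-valued mechanisms $z_k=m_k(z_{\mathrm{pa}(k)})+s_k\varepsilon_k$, where $s_k>0$ and all noises and replacement values are standard Gaussian. Suppose $i,j$ are twins and neither is an ancestor of the other. Write $(z_i,z_j)^\top=m+\Delta\varepsilon$, with $\Delta=\mathrm{diag}(s_i,s_j)$, and place $i,j$ consecutively in a topological order.

Let $R$ be the rotation by $\pi/4$. Factor $R\Delta=LO$, with $O$ orthogonal and $L$ lower triangular with positive diagonal. Then
$$R(z_i,z_j)^\top=Rm+L(O\varepsilon)$$
defines two acyclic mechanisms with independent noises $O\varepsilon$. The twins are always replaced together, and $R$ preserves their joint replacement law. Undoing $R$ in later mechanisms and in $g$ thus gives a model with the same data and mixed variables.

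Identifiability of any such model therefore requires distinct signatures on every antichain. It also requires (R1), by Step 1 of Appendix B. The lower bound of Thm. 4.5 follows for each of these models.
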